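# Sharp Evaluation Bounds for Mildly Nonlinear Complementarity Problems with a Symmetric Majorant

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how far the fixed point method can be accelerated for the problem $u\ge0$, $Mu+q+A(u)\ge0$, $(u,Mu+q+A(u))=0$, where $|A(u)-A(v)|\le N|u-v|$ and $M$, $N$ are known. Let the majorant matrix of the iteration have spectral radius at most $1-\delta$. In high dimension and without further assumptions, no method improves on the factor $1-\delta$ per evaluation of $A$. If $|M|+N$ is symmetric, we prove that the dimension-free number of evaluations needed to reduce a scaled Euclidean error by the factor $\varepsilon$ has exact order $\delta^{-1/2}\log(1/\varepsilon)$, although $A$ need be neither smooth nor a gradient. Unpreconditioned Krylov methods can need order $\delta^{-2/3}\log(1/\varepsilon)$ on affine problems of the same class. Under an additional row sum condition, we obtain matching bounds in every $\ell_p$ norm with $p\ge2$.

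## 1. Introduction

Discretized obstacle and free boundary problems lead to complementarity problems made up of a matrix $M$ and a nonlinear term $A$. Noor [1] put such problems in fixed point form by the change of variables of van Bokhoven [2]. Following Ahn [3] and Pang [4], he bounded successive differences of the iterates by a non-negative matrix $G$, built from $M$ and a Lipschitz matrix $N$ of $A$. If $G$ has spectral radius $1-\delta$, this bound requires on the order of $1/\delta$ iterations per digit. Comparison arguments of this kind remain standard, see [5, 6].

The analysis in [1] treats symmetric and nonsymmetric data alike. We show that the two cases differ sharply. For general $N$, the factor $1-\delta$ cannot be improved in high dimension by any method, even a randomized one. If $|M|+N$ is symmetric, the least number of evaluations of $A$ that reduces the $\ell_p$ error by the factor $\varepsilon$ in all dimensions is, up to absolute constants,

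$$\min\left\{\sqrt{p/\delta},\ 1/\delta\right\}\log(1/\varepsilon),\qquad 2\le p\le\infty. \tag{1.1}$$

Here $\delta\le1/8$, $\varepsilon\le1/2$, and the norms are weighted by the diagonal scaling of the iteration. For $p>2$ we assume that the row sums of $G$ are at most $1-\delta$. For the maximum norm in a fixed dimension $n\ge(\delta\varepsilon)^{-26}$, with scalar scaling, the exact order is

$$\min\left\{\sqrt{\log(1/\varepsilon)\,(\log n)/\delta},\ \log(1/\varepsilon)/\delta\right\}. \tag{1.2}$$

Only the Lipschitz constants are assumed symmetric, so there is in general no function to minimize. The upper bounds come from a momentum iteration in which each coordinate has a speed limit. We also give affine examples on which Krylov methods need order $\delta^{-2/3}$ steps per digit, so combining residuals with scalar coefficients cannot attain (1.1).

Square root acceleration in the Euclidean norm is classical for gradients of convex functions, see Nesterov [7]. The closest results beyond that case are those of Goyal and Grand-Clément [8] for affine maps given by reversible chains, of Akian, Gaubert, Qu and Saadi [9] for affine maps with restricted spectrum, and of Lee, Ryu and Yun [10], who need separate access to a gradient part and a monotone remainder. General Euclidean contractions admit no such acceleration [11]. Methods whose cost grows with the dimension are discussed in [12]. We know of no earlier dimension-free bound of order below $1/\delta$ for the nonlinear class considered here.

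Several of our tools are borrowed. Speed limits appear in relativistic momentum methods [13, 14], truncation at a level goes back to De Giorgi and Stampacchia [15], and recursive regularization is used in [16]. The lower bounds adapt the chain examples of [7] and the random flattened chains of Woodworth and Srebro [17]. The form of (1.2) was suggested by the Carne–Varopoulos bound for reversible chains [18]. The main new ingredient is the energy estimate of Lemma 4.1.

Section 2 formulates the problem. The algorithms are stated in Section 3 and analyzed in Section 4. Section 5 contains the lower bounds.

## 2. Preliminaries and Formulations

Inequalities, absolute values and positive parts $x^+=(|x|+x)/2$ are taken componentwise. We write $\mathbf 1$ for the vector of ones and $\sigma$ for the spectral radius. We consider the problem of finding $u\in\mathbb R^n$ such that

$$u\ge0,\qquad Mu+q+A(u)\ge0,\qquad u^T(Mu+q+A(u))=0, \tag{2.1}$$

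where, for some matrix $N\ge0$,

$$|A(u)-A(v)|\le N|u-v|\qquad\text{for all }u,v. \tag{2.2}$$

Let $E$ be a positive diagonal matrix, which stands for $\lambda\rho E/2$ in [1], and put

$$F(x)=x^+-E\{Mx^++q+A(x^+)\},\qquad G=|I-EM|+EN.$$

The solutions of (2.1) are the positive parts of the fixed points of $F$, and

$$|F(x)-F(y)|\le G|x-y|\qquad\text{for all }x,y. \tag{2.3}$$

We call $G$ a majorant of $F$. With $\nu_i=1/E_{ii}$, we use

$$(x,y)=\sum_i\nu_ix_iy_i,\qquad \|x\|_p=\Big(\sum_i\nu_i|x_i|^p\Big)^{1/p},\qquad \|x\|_\infty=\max_i|x_i|.$$

If $|M|+N$ is symmetric, then so is $E^{-1}G$, and $G$ is self-adjoint for this inner product.

**Definition 2.1.** Let $2\le p\le\infty$ and $0\le\delta<1$. A mapping $F:\mathbb R^n\to\mathbb R^n$ is of class $S_p(\delta)$ if it satisfies (2.3) with a known self-adjoint matrix $G\ge0$ such that

$$\sigma(G)\le1-\delta\quad\text{if }p=2,\qquad\qquad G\mathbf 1\le(1-\delta)\mathbf 1\quad\text{if }p>2.$$

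Problem (2.1) is of class $S_p(\delta)$ if $G=|I-EM|+EN$ has these properties.

In both cases $\|G\|_2\le1-\delta$ and $\|G\|_p\le1-\delta$. For $p>2$ this follows from Jensen's inequality and self-adjointness. If $\delta>0$, there is a unique fixed point $x^*$, and $|x-x^*|\le|x-F(x)|+G|x-x^*|$ for every $x$. Hence the vector $w=(I-G)^{-1}|x-F(x)|$, which also occurs in the proof of [1, Theorem 4.2], satisfies

$$|x-x^*|\le w,\qquad Gw\le w,\qquad \|w\|_p\le\delta^{-1}\|x-F(x)\|_p. \tag{2.4}$$

A *method* is given $M,N,E,q,\delta$ and a starting point $x_0$. It evaluates $A$ at adaptively chosen points, possibly using random choices, and returns a point $\hat x$. Only evaluations of $A$ are counted. Let $Q_p(\delta,\varepsilon)$ be the least $k$ for which some method with at most $k$ evaluations achieves

$$\|\hat x-x^*\|_p\le\varepsilon\|x_0-x^*\|_p$$

with probability at least $1/2$, for every problem of class $S_p(\delta)$ in every dimension and every $x_0$. We define $Q_\infty^{(n)}(\delta,\varepsilon)$ in the same way for problems of dimension $n$ in which $E$ is a multiple of $I$. Note that $|\hat x^+-u^*|\le|\hat x-x^*|$, where $u^*$ solves (2.1). In all our examples $u^*=x^*$.

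Theorem 4.2 of [1] allows a strictly triangular matrix $L$ and is stated in terms of

$$G_L=(I-E|L|)^{-1}C,\qquad C=|I-E(M-L)|+EN.$$

For symmetric data this freedom at most doubles the rate, as in the classical comparison of the Jacobi and Gauss–Seidel methods [19].

**Lemma 2.1.** *If $|M|+N$ is symmetric and $\sigma(G_L)<1$, then $\sigma(G)^2\le\sigma(G_L)$.*

**Proof.** Let $\sigma(G_L)<t<1$ and $X=E|L|+C/t$. The vector $v=(tI-G_L)^{-1}(I-E|L|)^{-1}\mathbf 1$ is positive and satisfies $Xv\le v$. We have $X\ge G$, and $X_{ij}=G_{ij}/t$ whenever $L_{ij}=0$. For each pair $i,j$, at least one of $L_{ij},L_{ji}$ is zero. Thus, for $z\ge0$,

$$(z,z)\ge\sum_{i,j}\nu_iX_{ij}z_i^2\frac{v_j}{v_i}\ge\sum_{i,j}\sqrt{\nu_iX_{ij}\,\nu_jX_{ji}}\;z_iz_j\ge t^{-1/2}(z,Gz).$$

Take for $z$ a Perron vector of $G$ and let $t$ decrease to $\sigma(G_L)$. ∎

## 3. Algorithms

The basic scheme divides a componentwise error bound $w$ into $K$ equal parts and lets each coordinate move by at most one part per step.

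**Algorithm 3.1.** Given $x_0$, a vector $w\ge0$ and an integer $K\ge1$, put $c=w/K$ and $x_{-1}=x_0$. For $k=0,\dots,K-1$, compute

$$y_k=2x_k-x_{k-1},\qquad x_{k+1}=\max\Big\{x_k-c,\ \min\Big\{x_k+c,\ \frac{y_k+F(y_k)}2\Big\}\Big\}. \tag{3.1}$$

Return $x_K$.

The vector $w$ of (2.4) can exceed the true error by a factor of order $1/\delta$. The following recursion avoids this loss by making the residual small before $w$ is formed.

**Algorithm 3.2.** Let $2\le p<\infty$. For $F$ of class $S_p(0)$ with majorant $G$, put $R_0(F,x)=x$. For $j\ge1$, put

$$\tau=16^{-j},\qquad \bar F(y)=(1-\tau)F(y)+\tau x,\qquad \bar G=(1-\tau)G,\qquad K=\big\lceil2^{16}\sqrt{p/\tau}\,\big\rceil,$$

and compute $R_j(F,x)$ as follows.

1. Let $x'=R_{j-1}(\bar F,x)$ and $w=(I-\bar G)^{-1}|x'-\bar F(x')|$.
2. If $p\tau\le1$, obtain $x''$ by applying Algorithm 3.1 to $\bar F$ with $x'$, $w$ and $K$. Otherwise let $x''=\bar F^K(x')$.
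3. Return $R_j(F,x)=R_{j-1}(\bar F,x'')$.

For problem (2.1), one evaluation of any mapping in this recursion costs one evaluation of $A$.

**Special case.** If $G\mathbf 1\le\mathbf 1$ and a bound $\|x_0-x^*\|_\infty\le R$ is known, one may take $w=R\mathbf 1$ in Algorithm 3.1. The iteration then uses no linear solves and no entries of $N$.

## 4. Convergence Analysis

We compare the error with a barrier that descends exactly at the speed limit. The excess of the error over this barrier can only increase. Its increments are therefore non-negative, and may be used as multipliers in the inequality (2.3).

**Lemma 4.1.** *Let $F$ be of class $S_2(0)$ with a fixed point $x^*$. Suppose that $|x_0-x^*|\le w$ and $Gw\le w$, and let $x_K$ be given by Algorithm 3.1. For a vector $h\ge0$, put*

$$z=(|x_K-x^*|-h)^+,\qquad S=\{i:\ |x_K-x^*|_i+2c_i>h_i\}.$$

*Then*

$$\tfrac12(z,(I-G)z)+(z,(I-G)h)\le16\sum_{i\in S}\nu_ic_i^2. \tag{4.1}$$

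**Proof.** Let $B=(I+G)/2$. It has non-negative entries, $Bc\le c$, and both $B$ and $I-B$ are self-adjoint and positive semidefinite. For $-1\le k\le K$, put

$$e_k=x_k-x^*,\qquad \phi_k=h+(K-k)c,\qquad z_k=(|e_k|-\phi_k)^+.$$

Then $z_{-1}=z_0=0$ and $z_K=z$. Since $|e_k-e_{k-1}|\le c$, the increments $d_k=z_k-z_{k-1}$ satisfy

$$0\le d_k\le2c.$$

For $0\le k<K$, define $r_k$ by

$$(|y_k-x^*|-\phi_{k+1})^+=z_k+d_k+r_k.$$

*Step 1.* We show that

$$r_k\ge0,\qquad \sum_{k=0}^{K-1}r_k\le4c,\qquad (r_k)_i=0\ \text{ for }i\notin S. \tag{4.2}$$

Fix $i$ and a sign $s=\pm1$. The numbers $\alpha_k=(se_k-\phi_k)_i$ have increments in $[0,2c_i]$. Put

$$\gamma_k=(2\alpha_k-\alpha_{k-1})^+-2\alpha_k^++\alpha_{k-1}^+,\qquad \beta_k=\min\{\alpha_k,0\}.$$

We have $\phi_{k+1}=2\phi_k-\phi_{k-1}$, and $(|t|-\phi)^+=(t-\phi)^++(-t-\phi)^+$ for $\phi\ge0$. Hence $(r_k)_i$ is the sum of $\gamma_k$ over the two signs.

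If $\alpha_{k-1}\ge0$, then $\gamma_k=0$. If $\alpha_{k-1}<0<\alpha_k$, then $\gamma_k=-\alpha_{k-1}$. If $\alpha_k\le0$, then $\gamma_k=(2\alpha_k-\alpha_{k-1})^+$. In each case,

$$0\le\gamma_k\le\beta_k-\beta_{k-1},\qquad\text{and}\qquad \gamma_k\le2c_i+\beta_k\ \text{ whenever }\gamma_k>0.$$

Use the second bound at the first index with $\gamma_k>0$, and the first bound at all later indices. This gives $\sum_k\gamma_k\le2c_i+\beta_{K-1}\le2c_i$. Moreover, $\gamma_k>0$ implies $\alpha_K\ge\beta_k>-2c_i$, so that $i\in S$. This proves (4.2).

*Step 2.* We show that, in every coordinate where $d_{k+1}$ is positive,

$$|e_{k+1}|\le B|y_k-x^*|. \tag{4.3}$$

In such a coordinate $e_{k+1}\ne0$, and by symmetry we may suppose that $e_{k+1}>0$. If $(y_k+F(y_k))/2<x_{k+1}$ there, then (3.1) gives $x_{k+1}=x_k-c$. It follows that $|e_{k+1}|-\phi_{k+1}=|e_k|-\phi_k$, which contradicts $d_{k+1}>0$. Hence $0<e_{k+1}\le(y_k+F(y_k))/2-x^*$ in this coordinate, and (2.3) gives (4.3).

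*Step 3.* In the same coordinates $|e_{k+1}|=\phi_{k+1}+z_{k+1}$. In all coordinates, $|y_k-x^*|\le\phi_{k+1}+z_k+d_k+r_k$ and $(I-B)\phi_{k+1}\ge(I-B)h$. Thus (4.3) yields

$$(I-B)(z_{k+1}+h)+B(d_{k+1}-d_k)\le Br_k$$

wherever $d_{k+1}>0$. Taking the inner product with $d_{k+1}\ge0$, we obtain

$$(d_{k+1},(I-B)(z_{k+1}+h))+(d_{k+1},B(d_{k+1}-d_k))\le(2c,Br_k)\le2(c,r_k). \tag{4.4}$$

Let

$$W_k=\tfrac12(z_k,(I-B)z_k)+(z_k,(I-B)h)+\tfrac12(d_k,Bd_k).$$

Since $B$ and $I-B$ are self-adjoint and positive semidefinite, the left side of (4.4) is at least $W_{k+1}-W_k$. As $W_0=0$, summation and (4.2) give $W_K\le8\sum_{i\in S}\nu_ic_i^2$. Finally $I-B=(I-G)/2$, and (4.1) follows. ∎

**Theorem 4.1.** *Let $F$ be of class $S_p(\delta)$, where $\delta>0$ and $2\le p\le1/\delta$. If $|x_0-x^*|\le w$ and $Gw\le w$, then Algorithm 3.1 gives*

$$\|x_K-x^*\|_p\le\frac5K\sqrt{\frac p\delta}\;\|w\|_p.$$

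**Proof.** We may assume $w\ne0$. Write $e=x_K-x^*$. We claim that

$$\delta\|e\|_p^p\le16p\sum_i\nu_ic_i^2(|e_i|+2c_i)^{p-2}. \tag{4.5}$$

For $p=2$ this follows from (4.1) with $h=0$. For $p>2$, take $h=t\mathbf 1$ with $t>0$. Since $(z,(I-G)z)\ge\delta(z,z)$ and $(I-G)\mathbf 1\ge\delta\mathbf 1$, we get

$$\delta\sum_i\nu_i(e_i^2-t^2)^+\le32\sum_{|e_i|+2c_i>t}\nu_ic_i^2.$$

Multiplying by $(p-2)t^{p-3}$ and integrating over $t>0$ gives (4.5).

Let $X=\|e\|_p/\|c\|_p$. By the inequalities of Hölder and Minkowski, (4.5) implies

$$X^2\le(16p/\delta)(1+2/X)^{p-2}.$$

If $X>5\sqrt{p/\delta}$, then $X>5p$, so the last factor is at most $\exp(2/5)<3/2$. This gives $X^2<24p/\delta$, a contradiction. ∎

In the special case of Section 3, let the problem be of class $S_\infty(\delta)$, with $E$ scalar and $2\le\log n\le1/\delta$. Taking $p=\log n$ shows that $\lceil28\sqrt{(\log n)/\delta}\,\rceil$ steps of (3.1) reduce the bound $R$ to $R/2$.

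The next result includes the limiting case $\sigma(G)=1$.

**Theorem 4.2.** *Let $2\le p<\infty$, and let $F$ be of class $S_p(0)$ with a fixed point $x^*$. Then $\hat x=R_j(F,x)$ is computed with at most $2^{18}\sqrt p\,4^j$ evaluations of $F$, and*

$$\|\hat x-F(\hat x)\|_p\le4\cdot16^{-j}\|x-x^*\|_p. \tag{4.6}$$

**Proof.** We omit the subscript $p$, put $D=\|x-x^*\|$, and use induction on $j$ for all $F$ and $x$ at once. The case $j=0$ holds because $F$ is nonexpansive.

For $j\ge1$, the mapping $\bar F$ is of class $S_p(\tau)$. Its fixed point $\bar x$ satisfies $\|\bar x-x^*\|\le(1-\tau)\|\bar x-x^*\|+\tau D$. Hence $\|\bar x-x^*\|\le D$ and $\|x-\bar x\|\le2D$. The induction hypothesis and (2.4) give

$$\|x'-\bar F(x')\|\le2^7\tau D,\qquad \|w\|\le2^7D.$$

If $p\tau\le1$, we apply Theorem 4.1. If $p\tau>1$, we use $(1-\tau)^K\le1/(\tau K)\le\sqrt{p/\tau}/K$. In both cases,

$$\|x''-\bar x\|\le5\cdot2^{-16}\|w\|\le2^{-6}D.$$

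A second use of the induction hypothesis gives $\|\hat x-\bar F(\hat x)\|\le\tau D$. By (2.4), $\|\hat x-\bar x\|\le D$, and so $\|F(\hat x)-x^*\|\le2D$. Therefore

$$\|\hat x-F(\hat x)\|\le\|\hat x-\bar F(\hat x)\|+\tau\|x-F(\hat x)\|\le4\tau D.$$

The number $T_j$ of evaluations satisfies $T_0=0$ and $T_j\le2T_{j-1}+2^{17}\sqrt p\,4^j$, which gives the stated count. ∎

Thus the residual after $k$ evaluations is $O(p/k^2)$ times the initial distance. For general nonexpansive mappings of Euclidean space, the optimal order is $1/k$ [11].

**Theorem 4.3.** *Let $0<\delta<1$, $0<\varepsilon\le1/2$, $2\le p\le\infty$ and $\Lambda=\log(1/\varepsilon)$. There is an absolute constant $C_0$ such that*

$$Q_p(\delta,\varepsilon)\le C_0\min\Big\{\sqrt{\frac p\delta},\frac1\delta\Big\}\Lambda,\qquad Q^{(n)}_\infty(\delta,\varepsilon)\le C_0\min\Big\{\sqrt{\frac{\Lambda(\Lambda+\log n)}\delta},\frac\Lambda\delta\Big\}.$$

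*Both bounds are achieved by deterministic methods.*

**Proof.** The plain iteration $x\mapsto F(x)$ gives the terms $\Lambda/\delta$. For $p<\infty$, take the least $j$ with $16^{-j}\le\delta/8$. By (4.6) and (2.4), replacing $x$ with $R_j(F,x)$ halves the error at a cost of $O(\sqrt{p/\delta})$ evaluations. Repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times.

For scalar $E$, reducing the $\ell_p$ error by the factor $\varepsilon n^{-1/p}$ reduces the maximum error by the factor $\varepsilon$. Take $p=2+(\log n)/\Lambda$, so that $\varepsilon n^{-1/p}\ge\varepsilon^2$, and apply the first bound. ∎

## 5. Lower Bounds

We first construct a family of problems in which the solution can be discovered only one block at a time. Let $a>0$, $b\ge0$, $0<r<1$ and $0<\theta\le1$, with

$$a+b=1-\delta,\qquad a/r+br\ge1. \tag{5.1}$$

For an integer $\ell\ge2$, put

$$\eta=\delta r^\ell,\qquad \mu=\lceil8\eta^{-2}\log(4\ell^2)\rceil,\qquad \mu_j=\mu\,\theta^{\,j+1-\ell},\qquad \xi_j=r^j-r^\ell.$$

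Divide the coordinates into blocks $V_0,\dots,V_{\ell-1}$ of sizes $m_j=\lfloor\mu_j\rfloor$. For $i\in V_j$, let $N_{il}=a/\mu_{j-1}$ if $l\in V_{j-1}$, let $N_{il}=b/\mu_{j+1}$ if $l\in V_{j+1}$, and let $N_{il}=0$ otherwise. We take

$$M=E=I,\qquad q=-\mathbf 1,\qquad x_0=\mathbf 1.$$

Then $G=N$ has row sums at most $1-\delta$, and it is symmetric if $\theta=b/a$.

Let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$. For a vector $s$ of signs, put $g_\ell=0$ and

$$g_j(u)=\Big(\frac1{\mu_j}\sum_{i\in V_j}s_i\chi(u_i-1)-\frac\eta2\Big)^+,\qquad 0\le j<\ell.$$

Define

$$A(u)_i=\begin{cases}-s_i\xi_0,& i\in V_0,\\ -s_i\min\{\xi_j,\ ag_{j-1}(u)+bg_{j+1}(u)\},& i\in V_j,\ j\ge1.\end{cases}$$

This mapping satisfies (2.2) for every $s$.

**Lemma 5.1.** *The solution is $u_i^*=x_i^*=1+s_i\xi_j$ for $i\in V_j$. For every method with at most $k<\ell$ evaluations, there is an $s$ such that, with probability at least $3/4$,*

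$$\frac1{m_j}\sum_{i\in V_j}|\hat x_i-x_i^*|\ge r^j-2r^\ell\qquad\text{for all }k\le j<\ell. \tag{5.2}$$

**Proof.** At the stated point, $g_j\ge\xi_j-1/\mu_j-\eta/2\ge\xi_j-\eta$ for $j<\ell$. Also $g_\ell\ge\xi_\ell-\eta$. By (5.1),

$$ag_{j-1}+bg_{j+1}\ge r^j-(1-\delta)(r^\ell+\eta)\ge\xi_j.$$

Hence $u^*+q+A(u^*)=0$. Since $u^*>0$, it is both the solution and the fixed point.

Now fix the random choices of the method and choose $s$ uniformly at random. We may assume that there are exactly $k$ queries $u^1,\dots,u^k$, and we put $u^{k+1}=\hat x$. Consider a modified run in which query $t$ is answered with $g_j$ replaced by zero for all $j\ge t-1$. This answer depends only on the signs in $V_0,\dots,V_{t-1}$. In the modified run, $u^t$ is therefore independent of the signs in $V_j$ for $j\ge t-1$. For such $j$, Hoeffding's inequality gives

$$\Pr\{g_j(u^t)>0\}\le\exp(-\eta^2\mu_j/8)\le\frac1{4\ell^2}.$$

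There are at most $\ell^2$ pairs $(t,j)$. With probability at least $3/4$, none of these events occurs. The modified run then coincides with the true run, and $g_j(\hat x)=0$ for $j\ge k$. Consequently,

$$\frac1{m_j}\sum_{i\in V_j}|\hat x_i-x_i^*|\ge\frac1{m_j}\sum_{i\in V_j}\big(\xi_j-s_i\chi(\hat x_i-1)\big)\ge\xi_j-\frac{\eta\mu_j}{2m_j}\ge r^j-2r^\ell.$$

Averaging over the random choices of the method yields a fixed $s$ with the required property. ∎

For finite $p$, (5.2) and Jensen's inequality give

$$\frac{\|\hat x-x^*\|_p^p}{\|x_0-x^*\|_p^p}\ge\Big(1-\frac1\mu\Big)\frac{\sum_{j=k}^{\ell-1}\theta^j\big((r^j-2r^\ell)^+\big)^p}{\sum_{j\ge0}\theta^jr^{jp}}.$$

For $p=\infty$, the relative error is at least $r^k-2r^\ell$. In both cases, as $\ell\to\infty$, the lower bound on the relative error tends to

$$(r\theta^{1/p})^k. \tag{5.3}$$

**Theorem 5.1.** *Let $0<\delta\le1/8$, $0<\varepsilon\le1/2$ and $\Lambda=\log(1/\varepsilon)$.*

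(i) *For $2\le p\le\infty$, we have $Q_p(\delta,\varepsilon)\ge\frac15\min\{\sqrt{p/\delta},\,1/\delta\}\,\Lambda$.*

(ii) *For $n\ge(\delta\varepsilon)^{-26}$, we have $Q_\infty^{(n)}(\delta,\varepsilon)\ge\frac1{12}\min\{\sqrt{\Lambda(\log n)/\delta},\,\Lambda/\delta\}$.*

**Proof.** For a parameter $\kappa\ge4\delta$, take

$$r=e^{-\kappa},\qquad a=\tfrac12(1-\delta+\delta/\kappa),\qquad b=\tfrac12(1-\delta-\delta/\kappa),\qquad \theta=b/a.$$

Then $a/r+br\ge a(1+\kappa)+b(1-\kappa)=1$, so (5.1) holds and the problems are of class $S_p(\delta)$. Since $b\ge1/4$, we have $1/\theta\le\exp(4\delta/\kappa)$.

(i) Let $\kappa=4\max\{\delta,\sqrt{\delta/p}\}$. Then $4\delta/(p\kappa)\le\kappa/4$, so (5.3) is at least $\exp(-5\kappa k/4)$. This exceeds $\varepsilon$ whenever $k$ is less than the stated bound. For large $\ell$, every method with $k$ evaluations then fails on some problem with probability at least $3/4$.

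(ii) Let

$$\kappa=\max\big\{4\delta,\ 6\sqrt{\delta\Lambda/\log n}\big\},\qquad \ell=\lceil4\Lambda/\kappa\rceil,\qquad Y=1/(\delta\varepsilon)\ge16.$$

Since $\log n\ge26\Lambda$, we have $\kappa\le1/2<\Lambda$. Hence $\varepsilon^5\le r^\ell\le\varepsilon^4$ and $\ell\le5\Lambda/(4\delta)\le Y$. It follows that $\mu\le16Y^{10}\log(2Y)+1\le Y^{12}$. The number of coordinates is at most

$$\ell\mu\,\theta^{1-\ell}\le Y^{13}\exp(16\delta\Lambda/\kappa^2)\le n^{1/2}n^{1/2}=n.$$

We reach dimension $n$ by adding coordinates on which $A$ and $N$ vanish. If $k\le\Lambda/(2\kappa)$, the relative error in Lemma 5.1 is at least $\sqrt\varepsilon-2\varepsilon^4>\varepsilon$. Thus more than $\Lambda/(2\kappa)$ evaluations are needed, which proves (ii). ∎

Theorems 4.3 and 5.1 together prove (1.1) and (1.2). Without symmetry, even the factor $\sigma(G)$ of the plain iteration is optimal.

**Theorem 5.2.** *Let $0<\delta<1$, $2\le p\le\infty$ and $0<\gamma<1$. For every method with at most $k$ evaluations, there is a problem (2.1), (2.2) of sufficiently large dimension with the following properties. We have $M=E=I$, all row and column sums of $N$ equal $1-\delta$, and with probability at least $3/4$,*

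$$\|\hat x-x^*\|_p\ge\gamma(1-\delta)^k\|x_0-x^*\|_p.$$

**Proof.** Take $a=r=1-\delta$, $b=0$ and $\theta=1$. Enlarge $N$ by setting $N_{il}=a/\mu$ for $i\in V_0$ and $l\in V_{\ell-1}$. This affects neither (2.2) nor the proof of Lemma 5.1. Now use (5.3). ∎

We finally consider methods that move only in the span of the computed values of $Mu+q+A(u)$. These include unpreconditioned GMRES, Anderson acceleration, and momentum methods with scalar coefficients. On affine problems their iterates lie in Krylov spaces. The proof below applies the classical conformal mapping argument [20] and the min-max argument for normal matrices [21] to a square.

**Theorem 5.3.** *Let $0<\delta\le1/8$ and $k\ge1$. In dimension $4k+4$ there are a point $x_0$ and a problem of class $S_\infty(\delta)$, hence of class $S_2(\delta)$, with $M=E=I$ and $A(u)=-Ju$, where $J$ has zero diagonal, such that the following holds. If $v=(I-J)x_0+q$, then every $\hat x\in x_0+\operatorname{span}\{v,Jv,\dots,J^{k-1}v\}$ satisfies*

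$$\|\hat x-x^*\|_2\ge\exp(-2k\delta^{2/3})\,\|x_0-x^*\|_2.$$

**Proof.** Let $\Omega=\{z\in\mathbb C:|\operatorname{Re}z|+|\operatorname{Im}z|\le1-\delta\}$. Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $k$ with $P(1)=1$. Write $(1-t)^{1/2}=1-\sum_{j\ge1}\gamma_jt^j$, where $\gamma_j>0$ and $\sum_j\gamma_j=1$, and put

$$\psi(\zeta)=\zeta+\sum_{j\ge1}\frac{\gamma_j}{4j-1}\,\zeta^{1-4j},\qquad|\zeta|\ge1.$$

Then $\psi'(\zeta)=(1-\zeta^{-4})^{1/2}$, $\psi(i\zeta)=i\psi(\zeta)$ and $1\le\psi(1)\le4/3$. For $0<t<\pi/2$,

$$\frac d{dt}\psi(e^{it})=e^{3\pi i/4}\sqrt{2\sin2t}.$$

Hence $\Psi=(1-\delta)\psi/\psi(1)$ maps the unit circle onto the boundary of $\Omega$.

For $0\le t\le1$, concavity gives $1-(1+t)^{-4}\ge15t/16$, so that $\psi(1+t)-\psi(1)\ge0.64\,t^{3/2}$. At $t=2\delta^{2/3}$ this exceeds $1.8\,\delta>\psi(1)\delta/(1-\delta)$. Thus $\Psi(\zeta_0)=1$ for some $\zeta_0\in(1,1+2\delta^{2/3})$. For $P\in\mathcal P$, the function $\zeta^{-k}P(\Psi(\zeta))$ is analytic outside the unit disc, including infinity. The maximum principle gives

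$$\max_\Omega|P|\ge\zeta_0^{-k}\ge\exp(-2k\delta^{2/3}).$$

Let $P_*$ minimize $\max_\Omega|P|^2$ over the $k$-dimensional affine space $\mathcal P$. At $P_*$, zero lies in the convex hull of the gradients of the functions $P\mapsto|P(z)|^2$, taken over the points $z$ where the maximum is attained. By Carathéodory's theorem, $k+1$ such points $z_0,\dots,z_k$ suffice, with weights $\omega_l\ge0$ of sum one. By convexity, for every $P\in\mathcal P$,

$$\sum_l\omega_l|P(z_l)|^2\ge\sum_l\omega_l|P_*(z_l)|^2\ge\exp(-4k\delta^{2/3}). \tag{5.4}$$

Define

$$J_0=\bigoplus_{l=0}^k\begin{pmatrix}\operatorname{Re}z_l&-\operatorname{Im}z_l\\ \operatorname{Im}z_l&\operatorname{Re}z_l\end{pmatrix},\qquad J=\begin{pmatrix}0&J_0\\J_0&0\end{pmatrix}.$$

The matrix $N=|J|$ is symmetric, with row sums at most $1-\delta$. Let $f$ have the blocks $(\sqrt{\omega_l},0)^T$, and let $e$ consist of two copies of $f$. Choose any $x^*>0$, and put $q=-(I-J)x^*$ and $x_0=x^*+e$. Each $\hat x$ in the statement has $\hat x-x^*=P(J)e$ for some $P\in\mathcal P$. The ratio $\|P(J)e\|_2^2/\|e\|_2^2$ is the left side of (5.4), and the result follows. ∎

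Thus, in the worst case, Krylov methods need at least $\frac12\delta^{-2/3}\log(1/\varepsilon)$ steps on affine problems that Theorem 4.3 solves with $O(\delta^{-1/2}\log(1/\varepsilon))$ evaluations.

## 6. Conclusion

We have determined the dimension-free cost of the mildly nonlinear complementarity problem under a componentwise Lipschitz condition. For a general majorant, the plain fixed point iteration is optimal. For a symmetric majorant, the optimal Euclidean cost has the same order as in strongly convex minimization, although no objective function need exist, and Krylov methods do not reach it.

Our bounds count evaluations of $A$ and exclude the solution of the known linear systems in Algorithm 3.2, whose constants we have not tried to reduce. The norms with $1\le p<2$, and the exact order in the maximum norm for $n<(\delta\varepsilon)^{-26}$, are not settled here.
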